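# Planning a Fleet Against a Prophet: A Horizon-Free Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prophet inequalities for a fleet of $m$ agents crossing a directed acyclic graph whose nodes can be covered by $k$ paths. Travel is free and edges have no capacity. Each node offers random values to teams of at most $b$ agents, depending on the edges by which they leave, and at most one team can accept. The distributions are known and independent across nodes, and are otherwise arbitrary.

We give an online algorithm that earns a $1-O(\sqrt{bk/m}\,\log^{3/2}(2m))$ fraction of what a prophet earns with the same fleet. With $\tilde O(\sqrt{bkm}+bk)$ additional agents it earns a $1-\delta$ fraction, where $\tilde O$ hides powers of $\log(2bkm/\delta)$. Neither bound depends on the number of nodes, the lengths of the edges, or the range of the values. The square-root terms are optimal up to the logarithmic factors. For $b=1$ we also determine the optimal ratio within a factor of two for every $m$ and $k$, and we extend the guarantees to edges with capacitated labels.

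## 1 Introduction

Large supply makes foresight almost worthless. A seller with one item can guarantee only half of a prophet's value [16], but a seller with $m$ items can guarantee a $1-O(1/\sqrt m)$ fraction [1, 14]. This holds for all independent distributions and for any number of buyers.

Cristi and Oren [6] carried the one-item problem over to planning. Their agent walks through a directed acyclic graph and learns the values of the edges leaving a node when it gets there. They showed that the *width* $k$ of the graph, the least number of paths that cover its nodes, governs the competitive ratio, which they placed between $\frac1{2k}$ and $\frac1{k+1}$.

We ask whether the large-supply phenomenon carries over as well. There is reason to doubt it. A sold item is gone, but an agent that accepts an offer reappears somewhere else. Every random decision therefore leaves a surplus in one place and a shortage in another. These errors travel through the graph, and the horizon may be arbitrarily long compared with the size of the fleet. We show that a square-root law holds nevertheless.

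**Graph-Theoretic Framework.** A planner routes $m$ agents from $s$ to $t$, so its output is an integral flow. The nodes are handled in a given topological order, which represents time. Each node offers a random menu. An entry of the menu pays a value to a team of at most $b$ agents leaving along specified edges, and one entry can be accepted. Agents may also use any edge without collecting anything. The case $m=b=1$ is the unlabeled model of [6].

For example, take $k$ markets with a node for each market and time, and connect the consecutive nodes of each market. This graph has width at most $k$. Further edges can represent leases or trips of any duration between any two markets. Demand may be certain at one node and very rare at the next. Customers may offer a choice of destinations, and a task may need several agents at once.

**Results: Fleets of Any Size.** For $b=1$, a simple proportional rule is $\frac{m}{2(m+k)}$-competitive, and no algorithm beats $\frac m{m+k}$ (Section 3). The same rule, tuned differently, loses only $O((k/m)^{1/3})$. So the optimal ratio tends to one exactly when $m/k\to\infty$.

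**Results: Large Fleets.** Our main result (Section 4) is a competitive ratio of
$$1-O\Big(\sqrt{bk/m}\;\log^{3/2}(2m)\Big)$$
for every graph of width $k$ and all independent menus with teams of size at most $b$. A loss of $\Omega(\sqrt{bk/m})$ is unavoidable. The algorithm also gives a staffing rule: $m+\tilde O(\sqrt{bkm}+bk)$ online agents earn a $1-\delta$ fraction of the value of a prophet with $m$ agents, and the overhead is only polylogarithmic in $1/\delta$.

The difficulty is that over a long horizon every bad event of fixed probability eventually happens. We cannot take a union bound over time. We also cannot restart, because the graph may offer no way to bring misplaced agents back. The proof has three parts.

1. We build a *base fleet* that ignores the offers. Given the whole past, its expected departures from a node almost always match the prophet's average departures closely. Its actual departures are Poisson distributed, so on its own it would miss a sure offer with probability about $1/e$.
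2. We exchange these Poisson departures for the ones that the offers call for. The difference has conditional mean zero, and a small second fleet absorbs it. When the second fleet is under strain we skip the exchange. Skipping introduces no bias, so rare failures do not feed on each other.
3. An exchange on a long edge commits us to repair a shortage far in the future. We assign these commitments to $\tilde O(k)$ convoys on random paths. A time-reversal argument shows that at any given time, with high probability, no convoy has too many of them.

**Extension: Edge Labels and Capacities.** For $b=1$ our algorithms combine with the labels of [6] (Section 5). With at most $d$ labels per edge, the ratio is divided by at most $d+1$. If all capacities are at least $c$, it drops by only $O(\sqrt{\log(2dc)/c})$.

### 1.1 Related Work

With $k=b=1$, our model describes $m$ identical reusable resources whose usage times are known on allocation. For reusable resources with nonstationary arrivals, Feng, Niazadeh and Saberi [11] obtain a ratio of $1-O(\sqrt{\log m/m})$. Aminian, Niazadeh and Nuti [2] report a companion result that removes the logarithm for Poisson arrivals. These bounds have better logarithmic factors than ours. In those models, however, a unit returns to the pool it left, so shortages do not move between pools.

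Units do move in the literature on shared vehicles. Banerjee, Freund and Lykouris [3] prove approximation guarantees for finite fleets, and Elmachtoub and Shi [8] give tight guarantees for static policies. Braverman et al. [5] study empty-car routing in a fluid limit. Banerjee, Kanoria and Qian [4] obtain exponentially small losses under a resource pooling condition. These guarantees concern the steady state under Poisson demand. Kanoria and Qian [15] allow slowly varying demand, with bounds that depend on the connectivity of the network. We assume no stationarity, connectivity or Poisson structure. On the other hand, we use free travel along the edges of the graph, which several of these models do not allow.

We borrow several ideas. Imitating the prophet locally and then resolving conflicts is the method of online contention resolution [9, 10], which is also used in [6]. The base fleet has a product-form law in the spirit of Gordon and Newell [13]. It keeps that law by resampling, as do the stationary schemes of [2]. Its reserves have the two-sided geometric distribution used in differential privacy [7, 12]. To our knowledge, the exchange scheme and the convoy argument are new.

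## 2 Model

Let $G=(V,E)$ be a directed acyclic graph, possibly with parallel edges. Its nodes are numbered $s=1,\dots,n=t$ in topological order. For a flow $f$, we write $f(u)$ for the amount passing through $u$. At $s$ and $t$ this is the value of the flow.

A *team* at $u$ is a nonnegative integer vector $z$, indexed by the edges leaving $u$, with $|z|=\sum_e z_e\le b$. Node $u$ has a random *menu* $w_u$, which gives each team a value $w_u(z)\ge0$ of finite mean, with $w_u(0)=0$.

All agents start at $s$. At step $u=1,\dots,n-1$, the planner sees $w_u$ if some agent is at $u$. It then sends every agent at $u$ along an outgoing edge. If $F_e$ agents take edge $e$, the planner may collect $w_u(z)$ for one team $z$ with $z_e\le F_e$ for all $e$. We write $ALG$ for the total collected. We write $OPT_m$ for the largest total that $m$ agents can collect when all menus are known in advance.

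**Correlation.** The menus of different nodes are independent, and their distributions are known. The entries of one menu may be correlated in any way. Several independent offers at one node can be modeled by replacing the node with a path of copies, which does not change the width.

**Path Covering.** We fix $s,t$-paths $P_1,\dots,P_k$ that together visit every node. We identify each path with the unit flow along it.

**Jobs.** A *demand of size $M$* consists of an $s,t$-flow $f$ of value $M$ and independent random teams $B_u$, called *jobs*, such that
$$x_e:=\mathbb E(B_{u,e})\le f_e\qquad\text{for every edge } e \text{ leaving } u.$$
Let $x(u)=\mathbb E|B_u|\le b$. A *router* knows the demand and sees $B_u$ in place of $w_u$. It *serves* $u$ if $F_e\ge B_{u,e}$ for every $e$ leaving $u$. It has *service rate* $\gamma$ if
$$\mathbb P(u\text{ is served}\mid B_u=z)\ge\gamma$$
for every $u$ and every possible job $z$.

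**Lemma 1.** *Suppose that every demand of size $m$ has a router with $m'$ agents and service rate $\gamma$. Then some algorithm with $m'$ agents satisfies $\mathbb E(ALG)\ge\gamma\,\mathbb E(OPT_m)$.*

*Proof.* Let $f$ be the expectation of the prophet's flow, and let $z_u^*$ be the team that the prophet uses at $u$. On seeing $w_u$, draw $B_u$ from the conditional law of $z^*_u$ given $w_u$, using fresh randomness. The pairs $(w_u,B_u)$ are independent, and each has the law of $(w_u,z_u^*)$. So $f$ and the jobs form a demand of size $m$.

Run the router and collect $w_u(B_u)$ whenever $u$ is served. Given $B_u$, this event is independent of $w_u$. Hence
$$\mathbb E(ALG)\ge\gamma\sum_u\mathbb E\big(w_u(B_u)\big)=\gamma\,\mathbb E(OPT_m).\qquad\square$$

## 3 Fleets of Any Size: Proportional Routing

We begin with a simple rule for $b=1$. It introduces an energy bound that we use again in the main proof.

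**Theorem 1.** *Let $b=1$. There is an algorithm with $m$ agents such that*
$$\mathbb E(ALG)\ge\max\Big\{\frac{m}{2(m+k)},\ 1-\frac32\Big(\frac km\Big)^{1/3}\Big\}\,\mathbb E(OPT_m).$$

**Algorithm.** Take a demand of size $m$. Choose $\beta,\sigma>0$ with $\beta m+\sigma k=m$, and let $\mu=\beta f+\sigma\sum_iP_i$. Suppose that $n_u$ agents are at $u$, and put
$$\rho_u=n_u/\mu(u),\qquad \alpha_u=\min\{1,\beta\rho_u\}.$$
If there is a nonempty job, the first agent serves it with probability $\alpha_u$. Every agent that does not serve the job independently takes edge $e$ with probability proportional to $\rho_u\mu_e-\alpha_ux_e$.

These weights are nonnegative. They sum to $n_u-\alpha_ux(u)$, the expected number of agents that do not serve the job. So, given the past, the agents move independently and the expected flow on $e$ is $\rho_u\mu_e$.

**Lemma 2.** *Let $T_1,\dots,T_{\ell-1}$ be stochastic matrices on a finite set, let $\mu_1\ge0$, and let $\mu_{i+1}=\mu_iT_i$. Let $h_\ell$ be the indicator of an element $a$, and let $h_i=T_ih_{i+1}$. Then $\langle\mu_1,h_1\rangle=\mu_\ell(a)$ and*
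$$\sum_{i<\ell}\ \sum_{p,p'}\mu_i(p)\,T_i(p,p')\,\big(h_{i+1}(p')-h_i(p)\big)^2\le\mu_\ell(a).$$

*Proof.* The product $\langle\mu_i,h_i\rangle$ does not depend on $i$. The $i$-th term of the sum equals $\langle\mu_{i+1},h_{i+1}^2\rangle-\langle\mu_i,h_i^2\rangle$, so the sum telescopes. $\square$

*Proof of Theorem 1.* Let $T_u$ move mass from $u$ along $e$ with probability $\mu_e/\mu(u)$, and fix all other nodes. Apply Lemma 2 to a node $a$ and the steps before it.

The sum of $h_u$ over the agents' positions before step $u$ is a martingale that starts at $\mu(a)$ and ends at $n_a$. Thus $\mathbb E(\rho_a)=1$ for every node $a$. Since the agents move independently, the increment at step $u$ has conditional variance at most
$$\rho_u\sum_{e=(u,v)}\mu_e\big(h_{u+1}(v)-h_u(u)\big)^2.$$
Lemma 2 gives $\operatorname{Var}(n_a)\le\mu(a)$, and so $\operatorname{Var}(\rho_a)\le1/\sigma$.

A job at $a$ is served with probability at least $\mathbb E(\alpha_a)$. First take $\beta=\sigma=\frac m{m+k}$. From $\min\{1,y\}\ge y-y^2/4$ we get
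$$\mathbb E(\alpha_a)\ge\beta-\frac{\beta^2+\beta}4\ge\frac\beta2.$$
For $m>k$, take instead $\sigma=(m/k)^{2/3}$ and $\beta=1-(k/m)^{1/3}$. Then
$$\mathbb E(\alpha_a)\ge\beta\Big(1-\tfrac12\,\mathbb E|\rho_a-1|\Big)\ge\beta\Big(1-\frac1{2\sqrt\sigma}\Big)\ge1-\frac32\Big(\frac km\Big)^{1/3}.$$
Lemma 1 completes the proof. $\square$

For $m=1$, the first choice has $\beta\rho_a\le1$ always, so the ratio improves to $\frac1{k+1}$. The next example adapts one from [6].

**Example 3.1** (Upper bound of $m/(m+k)$)**.** Start with a path of $m$ nodes, each with an edge to $t$ of value $1$. The path then forks into $k$ nodes. Each of these has an edge to $t$ whose value is $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. All other values are $0$.

An online agent collects at most once, and it passes the fork before any random value is revealed. So $\mathbb E(ALG)\le m$. The prophet earns at least $m(1-\varepsilon)^k+(1-(1-\varepsilon)^k)/\varepsilon$, which tends to $m+k$ as $\varepsilon\to0$.

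## 4 Large Fleets

This section proves our main result.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every instance with width $k$ and teams of size at most $b$.*

*(a) Some algorithm with $m$ agents satisfies*
$$\mathbb E(ALG)\ge\Big(1-C\sqrt{bk/m}\,\ln^{3/2}(2m)\Big)\,\mathbb E(OPT_m).$$

*(b) Let $\delta\in(0,1)$ and $\ell=\ln(2bkm/\delta)$. Some algorithm with at most $m+C\big(\sqrt{bkm\,\ell^3}+bk\,\ell^3\big)$ agents satisfies $\mathbb E(ALG)\ge(1-\delta)\,\mathbb E(OPT_m)$.*

Both parts follow from a statement about routers.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\lambda\ge1$ be an integer and let $M\ge1024\,bk\lambda^3$. Then every demand of size $M$ has a router with at most $M+C_0\sqrt{bkM\lambda^3}$ agents and service rate $1-33\lambda Me^{-\lambda}$.*

Fix such a demand and set
$$L=\frac Mk,\qquad \theta=\sqrt{\frac{\lambda}{bL}},\qquad q=8b\lambda,\qquad r=\Big\lceil\frac{64\lambda}\theta\Big\rceil,\qquad \eta=64b\theta,\qquad K=16k\lambda .$$
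There will be $K$ convoys, each with a safety stock of $r$ agents and a load of at most $L$. An exchange will cancel at most $q$ departures. We use the relations
$$\theta q\le\tfrac14,\qquad \theta\le\tfrac1{32},\qquad b\theta^2L=\lambda,\qquad \eta L\le r,\qquad b\le q\le r/2. \tag{1}$$
We write $\mathcal F_u$ for everything that has happened before step $u$, including the random choices made at the start.

### 4.1 The Base Fleet

Let $\psi$ be the distribution on $\{0,1,2,\dots\}$ with $\psi(i)$ proportional to $e^{-\theta|i-r|}$. The base fleet consists of *workers* and *reserves*. The number of workers at $s$ is Poisson with mean $e^\theta M$. For each $i$, a reserve of $R_i\sim\psi$ agents travels along $P_i$. These initial numbers are independent.

**Algorithm.** For each node $u$, fix a path $P_i$ through it. At step $u$, let $W$ be the number of workers at $u$ and let $S=W+R_i$.

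1. Redraw $(W,R_i)$ from the law of an independent pair with distributions $\mathrm{Poisson}(e^\theta f(u))$ and $\psi$, conditioned on having sum $S$. This only reassigns roles among agents who are at $u$.
2. Each worker at $u$ independently takes edge $e$ with probability $f_e/f(u)$. It is then *flagged* with probability $x_e/f_e$. The reserves at $u$ continue along their paths.

Let $U_e$ be the resulting flow, and let $D_e\le U_e$ be the number of flagged workers on $e$. At step $u$, we write $D$ for the vector of these numbers on the edges leaving $u$.

The base fleet never looks at the jobs or at the rest of the algorithm. We run it as a simulation, and the real flow will be a correction of $U$.

**Lemma 3.** *Fix $u$ with $x(u)>0$. There is an $\mathcal F_u$-measurable number $\beta_u\ge0$ such that*
$$\mathbb E\big(D_e\,\mathbf 1_{\{|D|\le q\}}\mid\mathcal F_u\big)=\beta_ux_e\quad\text{for every } e \text{ leaving } u .$$
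*Moreover,*
$$\mathbb E\big(\min\{1,\beta_u\}\big)\ge1-2e^{-\lambda}\qquad\text{and}\qquad\mathbb E\big(|D|^2\mid\mathcal F_u\big)\le3b\,x(u).$$

*Proof.* Before each step $u$, the following invariant holds unconditionally. The reserves and the numbers of workers at the nodes $v\ge u$ are independent. The reserves have law $\psi$. The number of workers at $v$ is Poisson, with mean $e^\theta$ times the amount of $f$ that has reached $v$ so far. Indeed, redrawing from a conditional law preserves the joint law, and splitting a Poisson number of workers gives independent Poisson numbers. In particular, $|D|$ is Poisson with mean $e^\theta x(u)$.

Let $y=e^\theta f(u)$, and let $\chi$ be the convolution of $\mathrm{Poisson}(y)$ with $\psi$. The redrawn $W$ satisfies
$$\mathbb E(W\mid\mathcal F_u)=y\,\frac{\chi(S-1)}{\chi(S)},\qquad \mathbb E\big(W(W-1)\mid\mathcal F_u\big)=y^2\,\frac{\chi(S-2)}{\chi(S)}.$$
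Hence $\mathbb E(D_e\mid\mathcal F_u)=\bar\beta x_e$, where $\bar\beta=e^\theta\chi(S-1)/\chi(S)$.

For every $j\ge1$ we have $e^{-\theta}\psi(j)\le\psi(j-1)\le e^\theta\psi(j)$. Comparing the convolutions term by term gives, for the redrawn $R_i$,
$$\mathbb P(R_i\ge1\mid\mathcal F_u)\le\bar\beta\le e^{2\theta},\qquad \chi(S-2)\le e^{2\theta}\chi(S).$$
It follows that $\mathbb E(|D|^2\mid\mathcal F_u)\le e^{2\theta}x(u)+e^{4\theta}x(u)^2\le3b\,x(u)$. It also follows that
$$\mathbb E(\min\{1,\bar\beta\})\ge1-\psi(0)\ge1-e^{-\theta r}\ge1-e^{-\lambda}.$$

Given $\mathcal F_u$ and $|D|$, the flagged workers choose their edges independently with probabilities $x_e/x(u)$. So $\beta_u$ exists and $\beta_u\le\bar\beta$. Finally, since $|D|$ is Poisson with mean at most $2b$,
$$\mathbb E(\bar\beta-\beta_u)=\frac{\mathbb E\big(|D|\,\mathbf 1_{\{|D|>q\}}\big)}{x(u)}=e^\theta\,\mathbb P(|D|\ge q)\le e^{\theta+2b(e-1)-q}\le e^{-\lambda}.\qquad\square$$

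### 4.2 Convoys

Let $g=\sum_iP_i+f/L$. This flow has value $2k$, and $g(v)\ge1$ at every node. Draw $K$ independent $s,t$-paths $\pi_1,\dots,\pi_K$, each of which leaves a node $u$ along $e$ with probability $g_e/g(u)$. Convoy $j$ will travel along $\pi_j$.

Let $N(v)$ be the number of these paths that visit $v$. Call $v$ *covered* if $N(v)\ge4\lambda g(v)$. For nodes $u<v$, define
$$p_u(v)=\sum_{e=(u',v):\,u'\le u}\frac{g_e}{g(v)},\qquad H_j(u)=\sum_{v\in\pi_j:\,v>u}p_u(v).$$
Call $u$ *light* if $H_j(u)\le2\lambda$ for every $j$. An edge $(u,v)$ is *supported* if $u$ is light and $v$ is covered.

A *channel* is a pair $(e,j)$ such that $e=(u,v)$ is supported and $v\in\pi_j$. Its *mass* is $x_{ej}=x_e/N(v)$. The convoy must visit the head of $e$, but it need not visit the tail.

**Lemma 4.** *A given node fails to be covered with probability at most $e^{-\lambda}$. A given node $u<t$ fails to be light with probability at most $Ke^{-\lambda}$. For every outcome of the paths, every $j$ and every $\tau$, the channels $(e,j)$ with $e=(u,v)$ and $u\le\tau<v$ have total mass at most $L$.*

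*Proof.* The number $N(v)$ is binomial with mean $Kg(v)/(2k)=8\lambda g(v)$. The first claim is the Chernoff bound.

For the second claim, read $\pi_j$ backward from $t$. The reversed path is a Markov chain that leaves $v$ along an incoming edge $e$ with probability $g_e/g(v)$. From a node $v>u$ it jumps into $\{1,\dots,u\}$ with probability exactly $p_u(v)$.

Consider a quantity that starts at $1$. When the chain leaves a node $v>u$, the quantity becomes $0$ if the chain makes this jump, and is multiplied by $e^{p_u(v)}$ otherwise. Since $(1-p)e^p\le1$, it is a nonnegative supermartingale. If $H_j(u)>\lambda+1$, it exceeds $e^\lambda$ just before the jump. By the maximal inequality, this has probability at most $e^{-\lambda}$. Now take a union bound over $j$.

For the last claim, let $u^*$ be the last light node with $u^*\le\tau$. If there is none, there are no such channels. Otherwise every edge in question has its tail at or before $u^*$ and its head after $u^*$. Since $x_e\le f_e\le Lg_e$, we have
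$$x_{ej}\le\frac L{4\lambda}\cdot\frac{g_e}{g(v)}.$$
So the total mass is at most $\frac L{4\lambda}H_j(u^*)\le L$. $\square$

### 4.3 Exchanging Departures

From now on we condition on the paths $\pi_j$, which are independent of the jobs and of the base fleet.

We keep track of the second fleet with *tokens*. A token sits in a *place*, which is either a node or the *account* of a convoy. We first describe a deterministic motion of nominal amounts. Let $\phi=\eta f+r\sum_iP_i$. At the start, $s$ holds the amount $\eta M+kr$ and each account holds $2r$. At step $u$ the following amounts move, and everything else stays in place.

- *Ride.* For each edge $e=(u,v)$, the amount $\phi_e$ moves from $u$ to $v$.
- *Park.* For each channel $(e,j)$ with $e=(u,v)$, the amount $\eta x_{ej}$ moves from account $j$ to $v$.
- *Refund.* For each channel $(e,j)$ whose edge ends at $u$, the amount $\eta x_{ej}$ moves from $u$ to account $j$.

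Let $\mu_u(p)$ be the amount in place $p$ before step $u$. By Lemma 4, each account has $\mu_u(j)\ge2r-\eta L\ge r$. This covers what it parks at step $u$, which is at most $\eta L$. Node $u$ holds $\mu_u(u)\ge\phi(u)\ge r$, and its rides and refunds remove exactly this amount. Dividing each movement by the amount in its place of origin therefore gives probabilities. They define a stochastic matrix $T_u$ with $\mu_{u+1}=\mu_uT_u$.

The actual tokens start with $\lceil\mu_1(p)\rceil$ in each place $p$. Let $Z_u(p)$ be their number before step $u$.

When the algorithm handles the tail of an edge $e$, it assigns an integer $\xi_{ej}$ to each channel $(e,j)$. At any moment, let $\Xi_j(\sigma)$ be the sum of the values $\xi_{ej}$ assigned so far to edges $e$ whose head comes after node $\sigma$. Step $u$ is *open* if, when it begins,
$$Z_u(u)\ge q,\qquad Z_u(j)\ge q\ \text{ for all } j,\qquad \Xi_j(\sigma)\le r/2\ \text{ for all } j \text{ and all } \sigma\ge u. \tag{2}$$
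Otherwise the step is *closed*.

**Algorithm.** Step $u$ proceeds as follows.

1. Run step $u$ of the base fleet, which gives $U$ and $D$ on the edges leaving $u$.
2. If the step is closed or $x(u)=0$, set $B'=D'=0$. Otherwise let $\alpha_u=\min\{1,\beta_u\}$ and toss two independent coins. Let $B'=B_u$ with probability $\alpha_u$, and $B'=0$ otherwise. Let $D'=D\,\mathbf 1_{\{|D|\le q\}}$ with probability $\alpha_u/\beta_u$, and $D'=0$ otherwise. Here $0/0=0$.
3. Assign each unit of $B'$ and of $D'$ on a supported edge to an independent, uniformly random channel of that edge. Let $B'_{ej}$ and $D'_{ej}$ be the resulting counts, and set $\xi_{ej}=B'_{ej}-D'_{ej}$.
4. For each such channel, transfer $\xi_{ej}$ tokens from $u$ to account $j$. A negative number is a transfer in the other direction.
5. Each token independently rides, parks, is refunded or stays, with the probabilities that define $T_u$.

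By (2), part 4 never overdraws a place.

It remains to say what the real agents do. Let $Y_e$ be the number of tokens that ride $e$. After step $u$, let $\Pi_j$ be the number of tokens that account $j$ has parked at nodes later than $u$, and define the size of convoy $j$ as
$$A_j(u)=r+Z_{u+1}(j)+\Pi_j-\Xi_j(u).$$
Initially $A_j(0)=3r$. The number of real agents sent along an edge $e$ leaving $u$ is
$$F_e=\Big(U_e+\sum_j\xi_{ej}\Big)+Y_e+\sum_{j:\,e\in\pi_j}A_j(u). \tag{3}$$

In words, the effect of an exchange is booked to a convoy's account at once. It is settled physically when that convoy reaches the head of the edge. A parked token stays with its convoy until the convoy reaches the node where it was parked.

**Lemma 5.** *In every outcome, $F$ is a nonnegative integral $s,t$-flow. Its value is the size of the base fleet plus $\lceil\eta M\rceil+kr+3rK$. If $B'=B_u$ and all edges of $B_u$ are supported, then $u$ is served.*

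*Proof.* On an unsupported edge, the first term of (3) is $U_e\ge0$. On a supported edge it is $U_e-D'_e+B'_e\ge B'_e$.

After step $u$ we have $\Xi_j(\sigma)\le r$ for all $\sigma\ge u$. Indeed, a closed step does not change these sums, and an open step adds at most $b$ to a sum that was at most $r/2$. Hence $A_j(u)\ge0$. This proves nonnegativity and the last claim.

We now check conservation. A transfer changes the account of $j$ and $\Xi_j(u)$ by the same amount. Parking moves tokens from the account to $\Pi_j$. Neither operation changes $A_j$, so a convoy changes size only at nodes that it visits.

Consider a node $u$. Let $\xi_{\rm in}$ and $\xi_{\rm out}$ be the sums of $\xi$ over the channels entering and leaving $u$, and define $Y_{\rm in}$ and $Y_{\rm out}$ likewise. Let $a$ be the number of tokens that were parked at $u$, and let $a'$ be the number refunded from $u$. All tokens at $u$ leave it, so
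$$Y_{\rm out}+a'=Y_{\rm in}+a-\xi_{\rm out}.$$
The convoys through $u$ change their total size by $a'-a+\xi_{\rm in}$. Since $U$ is a flow, the outflow of $F$ at $u$ minus its inflow is
$$(\xi_{\rm out}-\xi_{\rm in})+(Y_{\rm out}-Y_{\rm in})+(a'-a+\xi_{\rm in})=0 .$$
The same computation at $s$, with the initial agents and tokens as the inflow, gives the value of $F$. $\square$

### 4.4 Steps Are Rarely Closed

The next lemma holds whatever has happened before, and in particular after any number of closed steps.

**Lemma 6.** *Let $a_{ej}$ be fixed numbers with $|a_{ej}|\le2\theta$. With sums taken over the channels leaving $u$,*
$$\mathbb E\Big(\exp\Big(\sum a_{ej}\xi_{ej}\Big)\,\Big|\,\mathcal F_u\Big)\le\exp\Big(4b\sum x_{ej}a_{ej}^2\Big).$$

*Proof.* Condition on $\mathcal F_u$, which determines whether the step is open. If it is closed or $x(u)=0$, then $\xi=0$. Otherwise the vectors $(B'_{ej})$ and $(D'_{ej})$ are independent, and both have mean $(\alpha_ux_{ej})$. By Cauchy–Schwarz and Lemma 3,
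$$\mathbb E\Big(\sum a_{ej}B'_{ej}\Big)^2\le b\sum x_{ej}a_{ej}^2,$$
$$\mathbb E\Big(\sum a_{ej}D'_{ej}\Big)^2\le\frac{\mathbb E|D|^2}{x(u)}\sum x_{ej}a_{ej}^2\le3b\sum x_{ej}a_{ej}^2 .$$
So $X=\sum a_{ej}\xi_{ej}$ has mean zero and variance at most $4b\sum x_{ej}a_{ej}^2$. Also $|X|\le2\theta(b+q)\le1$ by (1). The lemma follows from $e^X\le1+X+X^2$. $\square$

**Lemma 7.** *Let $p$ be an account or the node $u$. Then $\mathbb P(Z_u(p)<q)\le e^{-\lambda}$.*

*Proof.* Let $h_u$ be the indicator of $p$, and let $h_\tau=T_\tau h_{\tau+1}$ for $\tau<u$. Write $\mu=\mu_u(p)\ge r$.

Consider a channel $(e,j)$ with $e=(\tau,v)$ and $\tau<u$. We have
$$\big(h_\tau(j)-h_\tau(\tau)\big)^2\le2\big(h_{\tau+1}(v)-h_\tau(j)\big)^2+2\big(h_{\tau+1}(v)-h_\tau(\tau)\big)^2 .$$
At step $\tau$, the nominal amount $\eta x_{ej}$ parks from $j$ to $v$, and an amount $\phi_e\ge\eta\sum_jx_{ej}$ rides from $\tau$ to $v$. So both squares on the right appear in the sum of Lemma 2. Summing over all channels whose tail $\tau$ is before $u$,
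$$\sum x_{ej}\big(h_\tau(j)-h_\tau(\tau)\big)^2\le\frac{2\mu}\eta. \tag{4}$$

Now let
$$Q_\tau=\prod_{p'}\big(1-\theta h_\tau(p')\big)^{Z_\tau(p')}.$$
The transfers at step $\tau$ multiply this product by $\exp(\sum a_{ej}\xi_{ej})$, where
$$a_{ej}=\ln\big(1-\theta h_\tau(j)\big)-\ln\big(1-\theta h_\tau(\tau)\big),\qquad |a_{ej}|\le2\theta\,|h_\tau(j)-h_\tau(\tau)|\le2\theta .$$
The tokens then move independently, and $h_\tau$ is replaced by $h_{\tau+1}$. This preserves the conditional expectation of the product, because $h_\tau=T_\tau h_{\tau+1}$.

Initially $Q_1\le e^{-\theta\langle\mu_1,h_1\rangle}=e^{-\theta\mu}$. Applying Lemma 6 at each step and then (4), we obtain
$$\mathbb E\big((1-\theta)^{Z_u(p)}\big)=\mathbb E(Q_u)\le\exp\Big(-\theta\mu+16b\theta^2\cdot\frac{2\mu}\eta\Big)=e^{-\theta\mu/2}\le e^{-32\lambda}.$$
By Markov's inequality, $\mathbb P(Z_u(p)<q)\le e^{2\theta q-32\lambda}\le e^{-\lambda}$. $\square$

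**Lemma 8.** *Fix $u$ and $j$. At the beginning of step $u$, the probability that $\Xi_j(\sigma)>r/2$ for some $\sigma\ge u$ is at most $2(L+1)e^{-\lambda}$.*

*Proof.* Only the channels of convoy $j$ with tail before $u$ and head after $u$ matter. By Lemma 4, their total mass is at most $L$.

Let $\sigma_0=u$. Given $\sigma_i$, let $\sigma_{i+1}$ be the first node such that the channels with head in $(\sigma_i,\sigma_{i+1}]$ have mass more than $1$. If there is no such node, set $\sigma_{i+1}=\infty$ and stop. At most $L+1$ of the $\sigma_i$ are finite.

Let $\Delta_i$ be the sum of $D'_{ej}$ over the channels with head strictly between $\sigma_i$ and $\sigma_{i+1}$. These channels have mass at most $1$. For $\sigma_i\le\sigma<\sigma_{i+1}$,
$$\Xi_j(\sigma)\le\Xi_j(\sigma_i)+\Delta_i .$$

Applying Lemma 6 at each step gives $\mathbb E(e^{\theta\Xi_j(\sigma_i)})\le e^{4b\theta^2L}=e^{4\lambda}$. The sum $\Delta_i$ grows by at most $q$ in each step, and each $D'_{ej}$ has conditional mean at most $x_{ej}$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E(e^{\theta\Delta_i})\le e^{2\theta}\le e^{4\lambda}$.

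As $\theta r/4\ge16\lambda$, each of these two quantities exceeds $r/4$ with probability at most $e^{-12\lambda}$. A union bound over $i$ finishes the proof. $\square$

### 4.5 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* The initial number of workers $W$ satisfies
$$\mathbb E(e^{\theta W})=\exp\big((e^{2\theta}-e^\theta)M\big)\le\exp\big(\theta(1+2\theta)M\big).$$
So it exceeds $(1+2\theta)M+r$ with probability at most $e^{-\theta r}$. Each initial reserve exceeds $2r$ with probability at most $e^{-\theta r}$. If any of these events occurs, the router gives up at the start. This has probability at most $(k+1)e^{-\lambda}$.

Otherwise the router follows (3). It also sends one more agent along each $P_i$, so that it sees every job. By Lemma 5, the number of agents is at most
$$(1+2\theta)M+(2k+1)r+\lceil\eta M\rceil+kr+3rK+k=M+O\big(\sqrt{bkM\lambda^3}\big).$$

To bound the service rate, consider the process that never gives up, and fix a node $u$ and a possible job $z\ne0$. By Lemma 5, the router serves this job unless one of the following events occurs. All of them are independent of $B_u$.

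| Event | Probability at most | Reason |
|---|---|---|
| The base fleet is too large | $(k+1)e^{-\lambda}$ | above |
| Some edge of $z$ is unsupported | $(K+b)e^{-\lambda}$ | Lemma 4 |
| Step $u$ is closed | $\big(K+1+2K(L+1)\big)e^{-\lambda}$ | Lemmas 7 and 8 |
| The coin with bias $\alpha_u$ fails | $2e^{-\lambda}$ | Lemma 3 |

We have $2KL=32\lambda M$, and the remaining coefficients sum to $4K+k+b+4\le M$. So the total is at most $33\lambda Me^{-\lambda}$. $\square$

*Proof of Theorem 2.* By Lemma 1, it suffices to route a demand of size $m$. Let $c$ be a sufficiently large absolute constant.

For (b), take $\lambda=\lceil c\ell\rceil$ and $M=\max\{m,\,1024bk\lambda^3\}$. Raise the value of $f$ to $M$ by adding flow along $P_1$. Then $33\lambda Me^{-\lambda}\le\delta$, and Theorem 3 gives the claim.

For (a), take $\lambda=\lceil c\ln(2m)\rceil$, so that $33\lambda me^{-\lambda}\le1/m$. Let $\kappa=1-C_0\sqrt{bk\lambda^3/m}$. We may assume that $\kappa\ge1/2$ and $m\ge2048\,bk\lambda^3$, since otherwise the claimed ratio is negative for large enough $C$.

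Keep each job independently with probability $\kappa$, and replace $f$ by $\kappa f$. This is a demand of size $M=\kappa m$. Theorem 3 routes it with at most $\kappa m+C_0\sqrt{bkm\lambda^3}=m$ agents. The original jobs are served at rate at least $\kappa(1-1/m)$. $\square$

### 4.6 Upper Bound

The next example shows that the square-root terms in both parts of Theorem 2 are necessary.

**Example 4.1** (A loss of order $\sqrt{bk/m}$)**.** Let $m=bk\nu$ for an integer $\nu\ge1$. Every offer requires $b$ agents to take an edge to $t$. The graph starts with a path of $k\nu$ nodes, each offering value $1$. It then forks into $k$ paths of $\nu$ nodes each. Every node after the fork independently offers value $2$ with probability $1/2$, and $0$ otherwise. The width is $k$.

Let $N_i\sim\mathrm{Bin}(\nu,1/2)$ count the offers of value $2$ on branch $i$. The prophet accepts all of them and uses its remaining teams before the fork. So $\mathbb E(OPT_m)=\frac{3m}{2b}$.

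Now give an online planner $m'$ agents, and suppose that it sends enough agents for $a_i$ full teams to branch $i$. The numbers $a_i$ are independent of the $N_i$, and
$$ALG\le\frac{m'}b-\sum_ia_i+2\sum_i\min\{a_i,N_i\}=\frac{m'}b+\sum_i\big(N_i-|N_i-a_i|\big).$$
Let $X=N_i-\nu/2$. Then $\mathbb EX^2=\nu/4$ and $\mathbb EX^4\le3(\nu/4)^2$. By symmetry and Hölder's inequality,
$$\mathbb E|N_i-a_i|\ge\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt\nu}4 .$$
Therefore
$$\frac{\mathbb E(ALG)}{\mathbb E(OPT_m)}\le1-\frac16\sqrt{\frac{bk}m}+\frac{2(m'-m)}{3m}.$$
With $m'=m$, the loss is at least $\frac16\sqrt{bk/m}$. At least half of this loss remains if the planner gets up to $\frac18\sqrt{bkm}$ additional agents.

## 5 Fleets with Edge Labels

Let $b=1$. Each edge now has at most $d\ge1$ labels, and each label has a positive integer capacity shared by the whole fleet. Collecting the value of an edge uses one unit of each of its labels. An agent can still cross an edge without collecting, which corresponds to the parallel unlabeled edges of [6]. The prophet obeys the same capacities.

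**Theorem 4.** *Let $b=1$, and let $\gamma>0$ be the ratio in Theorem 1 or in Theorem 2(a). With labels, there is a $\frac\gamma{d+1}$-competitive algorithm with $m$ agents. If every capacity is at least $c\ge1$, there is also one with ratio $\gamma-O\big(\sqrt{\ln(2dc)/c}\big)$.*

*Proof.* Define the jobs as in Lemma 1, using the constrained prophet. For each label, the sum of $x_e$ over its edges is at most its capacity. Route the jobs with service rate $\gamma$, ignoring the labels. It remains to decide which served jobs to collect.

For the first claim we use the union bound argument of [6]. Suppose that each job before $u$ is collected with conditional probability exactly $\frac\gamma{d+1}$. By Markov's inequality, a given label is exhausted before step $u$ with probability at most $\frac\gamma{d+1}$, and this event is independent of $B_u$. So, given that the job at $u$ uses edge $e$, it is served with all its labels available with probability
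$$p_e\ge\gamma-\frac{d\gamma}{d+1}=\frac\gamma{d+1}.$$
In that event, collect it with probability $\frac{\gamma}{(d+1)p_e}$. This continues the induction.

For the second claim, discard each job independently with probability $\zeta$. Collect every other served job whose labels are available. The jobs are independent, so by the Chernoff bound a given label is exhausted before step $u$ with probability at most $e^{-c\zeta^2/2}$. Each job is therefore collected with conditional probability at least $\gamma-\zeta-de^{-c\zeta^2/2}$. Take $\zeta=\sqrt{2\ln(2dc)/c}$. If this exceeds $1$, the claim is trivial.

In both cases the decisions depend on the menus only through the jobs, so we conclude as in Lemma 1. $\square$

## 6 Discussion

With free travel and independent menus, the worst-case value of foresight to a large fleet is of order $\sqrt{bk/m}$, up to logarithmic factors in $m$ and regardless of the horizon. Three questions remain open.

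- **Removing the logarithms.** Theorem 2(a) and Example 4.1 differ by a factor of order $\log^{3/2}m$. We do not know whether $1-O(\sqrt{bk/m})$ is always attainable.
- **Restricting travel.** Both the base fleet and the convoys cross edges without serving jobs. Does the same law hold for arbitrary distributions if agents can leave the covering paths only by accepting an offer?
- **Learning from samples.** Our router needs the prophet's expected flow. Can a number of samples per node that does not grow with the horizon replace this knowledge?
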